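# How Nonlinear Must an Average Derivatives Estimator Be?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a single index model with bounded regressors in which one regressor is excluded and the rest enter through a polynomial of degree $r$ that contains its lower order terms. We consider statistics that are polynomials in the responses and whose means converge, for every smooth link, to a multiple of the coefficient vector. At linear and exponential links, the least degree that gives a nonzero multiple is exactly $r$. At links that are not exponential polynomials, such as logit and probit, it is an algebraically determined number $e^*(r)\le\lceil\log_2(r+1)\rceil$, with equality for $r\le15$. Neither degree depends on the number of regressors. Closed-form, $\sqrt N$ asymptotically normal estimators attain both, and we give a consistent covariance estimator.

## 1. INTRODUCTION

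The classical direct estimators of index coefficients are linear in the responses. This is true of the least squares estimators of Brillinger (1983) and Ruud (1986), and of the average derivatives estimator (ADE) of Powell et al. (1989) and Härdle and Stoker (1989). Each recovers the coefficients up to an unknown scale.

Ai (2001) pointed out that the kernel and sieve versions of the ADE run into difficulty when the regressors are functionally dependent, as they are when squares and interactions are included. He proposed regressing some estimated derivatives on others. His argument leaves open whether a different linear statistic would work. His remedy is also far from linear: by Cramer's rule, it is a ratio of polynomials in the responses whose degree is twice the number of free index coefficients.

We ask how much of this nonlinearity is necessary. Let $w=(w_1,v)$ be the $k$ deep regressors, with $v\in\mathbb R^d$ and $d=k-1\ge1$. The model is

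$$y=m(w)+u,\qquad m(w)=F(w_1+q_\beta(v)),\qquad q_\beta(v)=\sum_{\gamma\in\Gamma}\beta_\gamma v^\gamma,\qquad E\{u\mid w\}=0. \tag{1.1}$$

The link $F$ is unknown. The polynomial $q_\beta$ has degree $r$, and the specification includes every nonconstant divisor of each of its monomials. A semilinear term is added at the end of Section 3.

Consider statistics of degree $e$ in $y_1,\dots,y_N$, with coefficients that may depend on $N$ and on all the regressors. We require the mean to converge to a multiple of $(1,\beta)$ for every smooth link, and ask when that multiple can be nonzero. For bounded regressors, under the moment and density conditions of Section 3, the answers are as follows.

* If $r\ge2$, degree one fails at every link. No choice of kernel, sieve or trimming repairs the ADE in this sense.
* At linear and exponential links the least degree is exactly $r$. A single estimator of degree $r$ works at every strictly increasing smooth link.
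* At any smooth link that is not an exponential polynomial on the range of the index, the least degree is exactly the number $e^*(r)$ defined in Section 2. It equals $1,2,3,4$ for $r=1$, $2\le r\le3$, $4\le r\le7$, $8\le r\le15$. In general,
$$(1+o(1))\frac{\log r}{\log\log r}\le e^*(r)\le\lceil\log_2(r+1)\rceil .$$

For example, a full cubic in ten variables has 285 coefficients, so Ai's construction has degree 570. Degree three suffices for all strictly increasing smooth links. Degree two suffices at the probit link, but not at the linear one.

We do not find a closed form for $e^*(r)$ beyond $r=15$, although each value is given by a finite rank computation. We make no efficiency claim.

Measuring an estimation problem by a least degree goes back to Halmos (1946). Direct index estimators were developed further by Hristache et al. (2001) and Newey and Ruud (2005), and for nonlinear indexes by Horowitz (2001) and Saidi and Kuchibhotla (2026). We know of no earlier lower bound on their degree. Lewbel's (2000) special regressor estimator is linear in $y$ and allows dependent regressors. It relies on known tail behavior of the link and a support condition, and so is not required to work for every link.

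Our differential identities resemble the multilinear Hirota operators of Grammaticos et al. (1994). The number $e^*(r)$ is defined through weighted power sums, which were studied by Sergeev and Veselov (2004), Brookner et al. (2015) and Spink and Tseng (2019). Remark 2.7 of Brookner et al. leaves open how many of these sums are needed as generators when the weights are generic. Spink and Tseng give explicit recursions for all admissible weights, and indicate a bound of about $(e!)^e$ in $e$ variables. For generic weights we obtain $4e!/3$ when $e\ge3$. Our proof borrows from both papers the device of multiplying monic equations for the individual variables. We recall the threshold $2^e-1$ also appearing in Spink and Tseng, and claim no priority for it or for the cases $e\le3$.

## 2. ESTIMATOR

**ASSUMPTION 0.** (i) The support of $w$ is bounded. (ii) $\Gamma$ is a finite set of nonzero multi-indices with $\max_{\gamma\in\Gamma}|\gamma|=r$. If $\gamma\in\Gamma$ and $0\ne\kappa\le\gamma$ coordinatewise, then $\kappa\in\Gamma$. (iii) $\beta$ ranges over a nonempty open set $\Theta$.

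The ADE rests on an identity that is linear in $m$. We look for identities that are linear in each of $e$ copies of $m$. For smooth functions $G_1,\dots,G_e$, put
$$m^l=G_l(c_l+q_\beta(v)),\qquad t_l=\partial/\partial c_l .$$
Write $q=q_\beta$, and let $\partial_\xi$ denote differentiation in $v$ along $\xi$. With two copies,
$$(\partial_\xi^2m^1)(t_2m^2)-(t_1\partial_\xi m^1)(\partial_\xi m^2)=\partial_\xi^2q\cdot t_1t_2\,m^1m^2 .$$
Two copies also reach the third derivative. If $\partial_\xi^{(l)}$ acts on $m^l$ alone, then
$$\big(t_2\partial_\xi^{(1)}-t_1\partial_\xi^{(2)}\big)^3m^1m^2=\partial_\xi^3q\cdot t_1t_2(t_2^2-t_1^2)\,m^1m^2 .$$
The last scale factor vanishes for linear and exponential links. This is the source of the two different answers.

To see how far $e$ copies reach, treat the $t_l$ as weights and define
$$p_j=t_1\tau_1^j+\dots+t_e\tau_e^j .$$
A *product* is a monomial in $p_1,p_2,\dots$ with at least two factors. Call $p_r$ *reducible* if, as a polynomial in $\tau$, it is a linear combination of products of degree $r$. It is *generically reducible* if this holds over the field $\mathbb Q(t_1,\dots,t_e)$. Define
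$$e^*(r)=\min\{e:\ p_r\text{ is not generically reducible in }e\text{ variables}\}.$$

**Lemma 1.**

(i) If $p_j$ is reducible, so is $p_{j+1}$.

(ii) If $r>e$ and $t\in\{0,\varepsilon\}^e$, then $p_r$ is reducible.

(iii) If $r<2^e$, then $p_r$ is not generically reducible.

(iv) Let $n_1=2$, $n_2=4$ and $n_e=4e!/3$ for $e\ge3$. If $r\ge n_e$, then $p_r$ is generically reducible.

Consequently,
$$\min\{e:n_e>r\}\le e^*(r)\le\lceil\log_2(r+1)\rceil. \tag{2.1}$$
Since $(n_1,n_2,n_3,n_4)=(2,4,8,32)$, the two bounds agree for $r\le15$.

An *$e$-linear expression* is a finite sum of terms $\prod_{l=1}^e t_l^{i_l}\partial_v^{\kappa_l}m^l$ with $\sum_l|\kappa_l|\le r$, each multiplied by a known polynomial in $v$.

**Lemma 2.** In each of the cases below there are a nonzero polynomial $\Lambda(t)$ and $e$-linear expressions $\mathcal P_\gamma$, depending only on $\Gamma$, such that for all $\beta$ and all $G_1,\dots,G_e$,
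$$\mathcal P_\gamma=\beta_\gamma\mathcal P_0\quad(\gamma\in\Gamma),\qquad \mathcal P_0=\Lambda(t)\prod_{l=1}^e m^l. \tag{2.2}$$

* Case A: $e=r$ and $\Lambda=t_1\cdots t_r$.
* Case B: $e=e^*(r)$.

We now average (2.2). Fix a closed rectangle $W_1=J\times V$ in the support of $w$. Choose smooth weights $\psi_1,\dots,\psi_e$ compactly supported in the interior of $J$, and $\varphi$ compactly supported in the interior of $V$. Take $G_l(c)=\int\psi_l(w_1)F(w_1+c)\,dw_1$, which is smooth even if $F$ is not. At $c=0$, the factor $t_l^im^l$ becomes
$$M_{l,i}(v)=G_l^{(i)}(q(v))=(-1)^i\int\psi_l^{(i)}(w_1)\,m(w_1,v)\,dw_1. \tag{2.3}$$
Let $\delta=(\delta_0,\delta_\Gamma)$ have components $\int\varphi\,\mathcal P_0\,dv$ and $\int\varphi\,\mathcal P_\gamma\,dv$, evaluated at $c=0$. Then $\delta$ is a known functional of the $M_{l,i}$, and
$$\delta=\delta_0\cdot(1,\beta). \tag{2.4}$$

Let $\mathcal I_\beta$ be the open interval of values of $w_1+q_\beta(v)$ on the interior of $W_1$. An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients. The logistic and normal distribution functions are not exponential polynomials on any interval.

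**Lemma 3.** Let $F$ be continuous.

(i) In Case A, if $F$ is strictly increasing and the weights are nonnegative and nonzero, then $\delta_0>0$ for every $\beta$.

(ii) Suppose that $F$ is nonconstant on $\mathcal I_\beta$ in Case A, or is not an exponential polynomial on $\mathcal I_\beta$ in Case B. Then $\delta_0\ne0$ for an open dense set of weights.

To estimate $\delta$, divide $W_1$ into congruent cells with sides of order $b$. On a cell $C$, let $R_C$ be a basis of the polynomials of degree less than $n$ that is orthonormal for the uniform distribution on $C$, with first element 1. Put
$$U_C=(N|C|)^{-1}\sum_{w_i\in C}R_C(w_i)R_C(w_i)' .$$
Here and in sums over the sample, $w_i$ denotes the $i$-th observation. Let $\tilde m$ be the least squares fit of $y$ on $R_C$ within each cell, set to zero when the least eigenvalue of $U_C$ is below $1/N$. For bounded $g$,
$$\int_{W_1}g\tilde m=N^{-1}\sum_i\omega_i(g)y_i,\qquad \omega_i(g)=R_C(w_i)'U_C^{-1}|C|^{-1}\!\int_CR_C\,g\quad(w_i\in C),$$
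where $\omega_i=0$ outside $W_1$ and on discarded cells.

Obtain $\hat M_{l,i}$ by putting $\tilde m$ in (2.3) and convolving in $v$ with $K_h=h^{-d}K(\cdot/h)$. Substituting $\hat M$ for $M$ in $\delta$ gives $\hat\delta$, a polynomial of degree $e$ in the responses. The estimator is
$$\hat\beta=\hat\delta_\Gamma/\hat\delta_0 .$$

## 3. ASYMPTOTIC RESULTS

After integration by parts, the derivative of $\delta$ with respect to $M$ in a direction $\dot M$ is $\sum_{l,i}\int A_{l,i}\dot M_{l,i}\,dv$. The vectors $A_{l,i}$ are smooth and vanish outside the support of $\varphi$. They are known polynomials in derivatives of $M$ of order at most $r$. Define
$$S=(S_0,S_\Gamma)=\sum_{l,i}(-1)^i\psi_l^{(i)}(w_1)A_{l,i}(v),\qquad s=(S_\Gamma-\beta S_0)/\delta_0 .$$
Let $\hat s$ be the version of $s$ computed from $\hat M$. With $f$ the density of $w$ and $\sigma^2(w)=E\{u^2\mid w\}$, put
$$\Omega=\int_{W_1}\frac{ss'\sigma^2}{f}\,dw,\qquad \hat\Omega=N^{-1}\sum_{w_i\in W_1}\omega_i(\hat s)\omega_i(\hat s)'\,(y_i-\tilde m(w_i))^2 .$$

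**ASSUMPTION 1.** The observations are i.i.d., and $E\{|u|^\nu\mid w\}$ is bounded for $\nu=\max(r,4)$.

**ASSUMPTION 2.** On $W_1$, $w$ has a continuous and positive density $f$.

**ASSUMPTION 3.** $F$ has $n$ continuous derivatives, where $n>k/2$.

**ASSUMPTION 4.** (i) $b\asymp N^{-\zeta}$ with $1/(2n)<\zeta<1/k$. (ii) $h=N^{-\eta}$ with $0<\eta<1/(4(d+r))$. (iii) $K$ is smooth, symmetric and compactly supported, integrates to one, and has order $P>1/(2\eta)$.

**Theorem 1.** Under Assumptions 0–4, in both Case A and Case B, $E|\hat\delta-\delta|=O(N^{-1/2})$. If $\delta_0\ne0$, then
$$\sqrt N(\hat\beta-\beta)\xrightarrow{d}N(0,\Omega),\qquad \hat\Omega\xrightarrow{p}\Omega .$$

We next show that these degrees cannot be lowered. Hold the distribution of $(w,u)$ fixed, and let $F$ and $\beta$ vary.

**Definition.** A sequence of vector statistics $\hat\delta_N$ has *degree $e$* if each component is a polynomial of degree at most $e$ in $y_1,\dots,y_N$, with coefficients that are integrable functions of the sample regressors. It is *valid* if, for every $F\in C^\infty(\mathbb R)$ and $\beta\in\Theta$, there is a scalar $\lambda(F,\beta)$ with
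$$E\hat\delta_N\to\lambda(F,\beta)\,(1,\beta). \tag{3.1}$$
It is *informative at $(F,\beta_0)$* if $\lambda(F,\beta)\ne0$ for all $\beta$ near $\beta_0$. Let $D(F,\beta_0)$ be the least degree of a valid sequence that is informative at $(F,\beta_0)$.

The definition imposes no rate of convergence and no bound on the variance. It also allows the statistic to use the true distribution of $(w,u)$.

**Theorem 2.** Let Assumptions 0–2 hold. Let $\beta_0\in\Theta$, and let $F\in C^\infty(\mathbb R)$ be nonconstant on $\mathcal I_{\beta_0}$. Then:

(i) $e^*(r)\le D(F,\beta_0)\le r$.

(ii) If $F(c)=a_0+a_1c$ or $F(c)=a_0+a_1\exp(\varepsilon c)$, then $D(F,\beta_0)=r$.

(iii) If $F$ is not an exponential polynomial on $\mathcal I_{\beta_0}$, then $D(F,\beta_0)=e^*(r)$.

The lower bounds do not use Assumption 2. They hold even if (3.1) is required only for the scale and one coefficient $\beta_\gamma$ with $|\gamma|=r$.

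The results extend to the semilinear model $m(w)=z(v)'\alpha+F(w_1+q_\beta(v))$ with $z$ smooth. Take $\psi_l=-\chi_l'$, with $\chi_l$ smooth and compactly supported in the interior of $J$. Then $z'\alpha$ drops out of (2.3), and Theorem 1 holds with the same proof. Lemma 3 now applies to $F'$ with weights $\chi_l$. The lower bounds persist because $\alpha=0$ is a submodel. Hence the least degree for $\beta$ is still $r$ at exponential links, and $e^*(r)$ at links that are not exponential polynomials.

To recover $\alpha$, let $Z=\partial z/\partial v'$. Choose a smooth $\chi\ge0$ supported in the interior of $W_1$, and assume that $\int\chi ZZ'$ is nonsingular. Ai's equation $\nabla_vm=Z'\alpha+(\partial m/\partial w_1)\nabla q_\beta$ gives, with the divergence taken row by row,
$$\alpha=\Big(\int\chi ZZ'\Big)^{-1}\int\Big[\frac{\partial\chi}{\partial w_1}Z\nabla q_\beta-\operatorname{div}_v(\chi Z)\Big]m\,dw .$$
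Substitute $\hat\beta$ and $\tilde m$. When $\delta_0\neq0$, equations (A.2) and (A.3) below show that $(\hat\alpha,\hat\beta)$ is jointly $\sqrt N$ asymptotically normal.

## APPENDIX

### Proof of Lemma 1

(i) The derivation $\sum_l\tau_l^2\,\partial/\partial\tau_l$ sends $p_j$ to $jp_{j+1}$, and sends products to linear combinations of products.

(ii) If $t=0$, then $p_r=0$. Otherwise the $p_j/\varepsilon$ are ordinary power sums in fewer than $r$ variables, and Newton's identities apply.

(iii) Suppose $p_r$ is generically reducible. For $I\subset\{1,\dots,e\}$, set $\tau_l=1$ on $I$ and $\tau_l=0$ off $I$. Every $p_j$ then equals $t_I=\sum_{l\in I}t_l$. So a polynomial of the form $X-\sum_{a=2}^rc_aX^a$ vanishes at all $2^e$ distinct elements $t_I$. This polynomial is nonzero, so $r\ge2^e$.

(iv) For $e=1$ we have $p_2=p_1^2/t_1$. By (i), it suffices to prove two statements:

* If $p_j$ is generically reducible in $e-1\ge1$ variables, then $p_{ej}$ is generically reducible in $e$ variables.
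* $p_8$ is generically reducible in three variables.

*The recursion.* For each $l$, take a relation $Q_l(X_1,\dots,X_j)=X_j-(\text{products})$ satisfied by the power sums that omit the $l$-th variable. Its coefficients do not involve $t_l$. Put
$$H_l(x)=Q_l(p_1-t_lx,\ \dots,\ p_j-t_lx^j).$$
Then $H_l(\tau_l)=0$, and the coefficient of $x^i$ in $H_l$ is a polynomial in the power sums of degree $j-i$ in $\tau$. The coefficient of $x^j$ is $Q_l(-t_l,\dots,-t_l)$. This is a polynomial in $t_l$ with linear term $-t_l$, so it is nonzero.

Write $H=\prod_lH_l=\sum_ih_ix^i$ and $p_0=\sum_lt_l$. Then
$$0=\sum_lt_lH(\tau_l)=\sum_{i=0}^{ej}h_ip_i .$$
The last term is a nonzero multiple of $p_{ej}$. The terms with $0<i<ej$ are combinations of products. So is the term with $i=0$, because $h_0=\prod_lH_l(0)$ has at least two factors.

*Three variables.* Rescale the weights so that $p_0=1$. For $j\geq2$, the centered sum $\sum_lt_l(\tau_l-p_1)^j$ differs from $p_j$ by a combination of products. It therefore suffices to reduce $p_8$ on the plane $\Pi=\{p_1=0\}$.

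Consider the line of $\Pi$ on which the two coordinates other than $\tau_l$ coincide. On it, $\tau_l=(1-t_l)x$ and the other two coordinates equal $-t_lx$. Direct calculation gives
$$(p_2^4,\ p_2p_3^2,\ p_4^2)=p_2^4\,\big(1,\ \rho_l,\ (1+\rho_l)^2\big),\qquad \rho_l=\frac1{t_l(1-t_l)}-4 .$$
The three $\rho_l$ are distinct. Hence we can subtract from $p_8$ a combination of these three products so that the difference $g$ vanishes on all three lines.

The vector field $t_j\,\partial/\partial\tau_i-t_i\,\partial/\partial\tau_j$ is tangent to $\Pi$ and transverse to the line $\tau_i=\tau_j$. On that line it annihilates every power sum, and hence $g$. So $g$ vanishes to second order on each line. On $\Pi$ it therefore equals $\Delta^2$ times a quadratic form, where $\Delta=\prod_{i<j}(\tau_i-\tau_j)$.

For a triple $a$ of nonnegative integers,
$$\det(p_{a_i+j-1})_{i,j=1}^3=t_1t_2t_3\,\det(\tau_l^{a_i})\det(\tau_l^{j-1}).$$
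Take $a=(0,1,2)$, $(0,1,4)$ and $(0,2,3)$. Each term on the left contains $p_0$ at most once, so it is a product. The right sides are nonzero multiples of
$$\Delta^2,\qquad \Delta^2\sum_{i\le j}\tau_i\tau_j,\qquad \Delta^2\sum_{i<j}\tau_i\tau_j .$$
Thus $\Delta^2(\sum\tau_l)^2$, $\Delta^2\sum\tau_l^2$ and $\Delta^2p_2$ are combinations of products.

It remains to check that $(\sum\tau_l)^2$, $\sum\tau_l^2$ and $p_2$ span the quadratic forms on $\Pi$ for generic weights. One choice of weights is enough. For $t\propto(1,2,3)$, their coordinates in the basis $(\tau_2^2,\tau_2\tau_3,\tau_3^2)$ are proportional to $(1,4,4)$, $(5,12,10)$ and $(6,12,12)$. The determinant is $-24\neq0$. ∎

### Proof of Lemma 2

Taylor's formula gives
$$\gamma!\,\beta_\gamma=\sum_\kappa(-v)^\kappa\,\partial^{\gamma+\kappa}q(v)/\kappa!.$$
Each partial derivative of order $j$ is a fixed linear combination of directional derivatives $\partial_\xi^j$. It therefore suffices to represent $\partial_\xi^jq\cdot\mathcal P_0$ by an $e$-linear expression for $1\le j\le r$.

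*Case A.* We construct expressions $\mathcal D_I$ in the copies $l\in I$ whose value is $\partial_\xi^{|I|}q\cdot\prod_{l\in I}t_lm^l$. Start with $\mathcal D_{\{l\}}=\partial_\xi m^l$. For $I=\{1,\dots,j\}$, set
$$\mathcal D_I=(\partial_\xi^jm^1)\prod_{l=2}^jt_lm^l-\sum_{\pi}t_1^{|\pi|-1}\prod_{I'\in\pi}\mathcal D_{I'},$$
where $\pi$ runs over the partitions of $I$ into at least two blocks. Other sets $I$ are handled by relabeling.

Faà di Bruno's formula expresses $\partial_\xi^jm^1$ as the sum, over all partitions $\pi$, of $t_1^{|\pi|}m^1\prod_{I'\in\pi}\partial_\xi^{|I'|}q$. By induction, the subtraction leaves only the one-block term, which is the required value. Multiplying by $\prod_{l>j}t_lm^l$ finishes this case.

*Case B.* By Lemma 1(i), none of $p_1,\dots,p_r$ is generically reducible. So for each $j\le r$ there is a $\mathbb Q(t)$-linear functional $\ell_j$ on forms of degree $j$ that vanishes on products and has $\ell_j(p_j)=1$. Let $\Lambda$ be a common denominator of all the values $\ell_j(\tau^a)$.

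The function $Y_i(x)=\exp(-xq)\,\partial_\xi^i\exp(xq)$ is a polynomial in $x$, and the chain rule gives $\partial_\xi^im^l=Y_i(t_l)m^l$. As formal series in $\tau$,
$$\sum_a\frac{\tau^a}{a!}\prod_lY_{a_l}(t_l)=\exp\Big(\sum_{j\ge1}p_j\,\frac{\partial_\xi^jq}{j!}\Big).$$
The part of degree $j$ on the right is $p_j\,\partial_\xi^jq/j!$ plus a combination of products. Applying $\Lambda\ell_j$ gives a polynomial identity in $t$. Let that identity act on $\prod_lm^l$ to obtain
$$\sum_{|a|=j}\frac{j!}{a!}\,[\Lambda\ell_j(\tau^a)](t)\prod_l\partial_\xi^{a_l}m^l=\partial_\xi^jq\cdot\Lambda(t)\prod_lm^l .\qquad∎$$

### Proof of Lemma 3

(i) Here $\delta_0=\int\varphi\prod_lG_l'(q(v))\,dv$, and $G_l'(c)=\int\psi_l(x-c)\,dF(x)>0$.

(ii) Both being constant and being an exponential polynomial pass from overlapping open intervals to their union. So the hypothesis on $F$ holds on $J_0=\operatorname{int}J+q(v_0)$ for some interior point $v_0$ of $V$.

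We claim that the distribution $\Lambda(t)\prod_lF(c_l)$ is nonzero on $J_0^e$. In Case A this holds because $F'\ne0$. In Case B the distributions $F,F',F'',\dots$ are linearly independent on $J_0$. Their tensor products are then linearly independent too, and $\Lambda\ne0$.

Some product of test functions detects this distribution. Thus $\mathcal P_0\ne0$ at $v_0$ for suitable $\psi_l$, and $\delta_0\ne0$ for $\varphi$ concentrated near $v_0$. Finally, $\delta_0$ is a continuous multilinear form in the weights. Being nonzero, it is nonzero on an open dense set. ∎

### Proof of Theorem 1

The argument is a linearization of the kind used by Newey (1994).

*First stage.* Let $w_C$ be the center of $C$. Since $Nb^k$ grows as a power of $N$, Bernstein's inequality and the continuity of $f$ give a sequence $\epsilon_N\to0$ such that
$$\max_C\|U_C-f(w_C)I\|\le\epsilon_N$$
outside an event of probability smaller than any power of $N$. On the exceptional event, $|\omega_i(g)|=O(N\|g\|_\infty)$, so this event is negligible in the moment bounds below.

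Off the exceptional event, three facts hold.

* $\max_i|\omega_i(g)|=O(\|g\|_\infty)$.
* For continuous $g$, $\max_{w_i\in W_1}|\omega_i(g)-g(w_i)/f(w_i)|\to0$.
* The fit to the noiseless values $m(w_i)$ is uniformly within $O(b^n)=o(N^{-1/2})$ of $m$. This is because it reproduces the Taylor polynomial of $m$ on each cell.

Conditionally on the regressors, the Marcinkiewicz–Zygmund inequality now gives, uniformly over nonrandom bounded $g$,
$$\Big\|\int_{W_1}g(\tilde m-m)\Big\|_{L^\nu}=O(N^{-1/2}\|g\|_\infty). \tag{A.1}$$
For continuous $g$, a conditional variance calculation gives
$$\int_{W_1}g(\tilde m-m)=N^{-1}\sum_{w_i\in W_1}\frac{g(w_i)u_i}{f(w_i)}+o_p(N^{-1/2}). \tag{A.2}$$

*Linearization.* Each $M_{l,i}$ is smooth. By (A.1), uniformly for $v$ in a neighborhood of the support of $\varphi$,
$$\|\partial^\kappa(\hat M_{l,i}-M_{l,i})(v)\|_{L^\nu}=O(N^{-1/2}h^{-d-|\kappa|}+h^P).$$
For $|\kappa|\le r$ this is $o(N^{-1/4})$. Expand $\hat\delta$ in the errors $\hat M-M$. Since $e\le\nu$, Hölder's inequality shows that the terms with two or more errors are $o(N^{-1/2})$ in $L^1$.

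The linear term is $\int(K_h*S)(\tilde m-m)+O(h^P)$, with the convolution taken in $v$. Since $\|K_h*S-S\|_\infty\to0$, (A.1) gives $E|\hat\delta-\delta|=O(N^{-1/2})$. When $\delta_0\neq0$, (A.1), (A.2) and (2.4) also give
$$\sqrt N(\hat\beta-\beta)=N^{-1/2}\sum_{w_i\in W_1}\frac{s(w_i)u_i}{f(w_i)}+o_p(1). \tag{A.3}$$
The central limit theorem applies to the right side.

*Covariance.* The $L^\nu$ bound above tends to zero for $|\kappa|\le r+d$. By Sobolev's inequality, the derivatives of $\hat M$ through order $r$ converge uniformly in probability on the support of $\varphi$. Hence $\|\hat s-s\|_\infty\to_p0$, and $\omega_i(\hat s)-s(w_i)/f(w_i)\to_p0$ uniformly over $w_i\in W_1$.

The fitted noise is a projection on $O(b^{-k})$ dimensions. Therefore
$$N^{-1}\sum_{w_i\in W_1}(\tilde m-m)^2(w_i)=O_p\big(b^{2n}+(Nb^k)^{-1}\big)=o_p(1).$$
The law of large numbers now gives $\hat\Omega\to_p\Omega$. ∎

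### Proof of Theorem 2

By Theorem 1 and (2.4), the statistics of Section 2 are valid with $\lambda=\delta_0$. The scale $\delta_0$ is continuous in $\beta$, so Lemma 3 gives all the upper bounds.

For the lower bounds, let $\hat\delta_N$ be valid of degree $e<r$. Fix $\gamma\in\Gamma$ with $|\gamma|=r$, and fix any ball in $\Theta$ around $\beta_0$.

*Step 1: polarization.* Expand each $y_i$ as $m(w_i)+u_i$. This gives $E\hat\delta_N=\sum_{j=0}^eT_{N,j}(F,\dots,F;\beta)$, where
$$T_{N,j}(F_1,\dots,F_j;\beta)=\int\prod_{l=1}^jF_l\big(w_1^{(l)}+q_\beta(v^{(l)})\big)\,d\mu_{N,j}.$$
Here $\mu_{N,j}$ is a symmetric finite vector measure on $j$ copies of the support of $w$. It does not depend on $F$ or $\beta$.

Apply (3.1) to the multiples $0,F,\dots,eF$ to separate the degrees, and then polarize. For all smooth $F_1,\dots,F_j$ and all $\beta\in\Theta$, we get
$$T_{N,j}(F_1,\dots,F_j;\beta)\to\lambda_j(F_1,\dots,F_j;\beta)\,(1,\beta).$$
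Each $\lambda_j$ is multilinear, and $\lambda(F,\beta)=\sum_j\lambda_j(F,\dots,F;\beta)$.

*Step 2: a uniform bound.* Each $T_{N,j}$ is jointly continuous on the product of a closed ball of $\beta$'s with $C^\infty(\mathbb R)^j$, which is a complete metric space. The sequence is pointwise bounded. By Baire's theorem it is uniformly bounded on some nonempty open set.

Apply this for $j=0,\dots,e$ in turn, shrinking the ball each time, and use multilinearity. We obtain an open ball $O$ inside the given ball, a continuous seminorm $\|\cdot\|$ on $C^\infty(\mathbb R)$, and a constant $C_0$ such that
$$|T_{N,j}(F_1,\dots,F_j;\beta)|\le C_0\prod_l\|F_l\|\qquad\text{for all }N,\ j\le e,\ \beta\in O. \tag{A.4}$$
The limits $\lambda_j$ satisfy the same bound.

*Step 3: reducibility forces a zero scale.* Let $t\in\mathbb R^j$ be a point at which $p_r$ is reducible, and take $F_l(c)=\exp(t_lc)$. We claim that
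$$\lambda_j(F_1,\dots,F_j;\beta)=0\quad\text{for almost every }\beta\in O. \tag{A.5}$$

Put $X_\kappa=\sum_lt_l\,(v^{(l)})^\kappa$. Substitute $\tau_l=\xi'v^{(l)}$ in the relation for $p_r$, and compare the coefficients of $\xi^\gamma$. The result is an identity $X_\gamma=Q(X)$. The polynomial $Q$ involves only those $X_\kappa$ with $0\ne\kappa\le\gamma$ and $\kappa\ne\gamma$. By Assumption 0, all these $\kappa$ lie in $\Gamma$.

The integrand of $T_{N,j}$ depends on $\beta$ only through $\exp(\sum_\kappa\beta_\kappa X_\kappa)$. Hence every component of $T_{N,j}$ is annihilated by
$$L=\partial/\partial\beta_\gamma-Q(\partial/\partial\beta).$$
By (A.4) and dominated convergence, $L\lambda_j=0$ and $L(\beta_\gamma\lambda_j)=0$ as distributions on $O$. The operator $Q(\partial/\partial\beta)$ contains no derivative in $\beta_\gamma$, so
$$\lambda_j=L(\beta_\gamma\lambda_j)-\beta_\gamma L\lambda_j=0 .$$
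This proves (A.5). The argument includes $j=0$, where $Q=0$.

*Step 4: the lower bound in (i) and (iii).* Suppose $e<e^*(r)$. For each $1\le j\le e$, $p_r$ is generically reducible in $j$ variables. It is therefore reducible at a countable dense set of points $t\in\mathbb R^j$.

Discard the corresponding null sets in (A.5), together with the one for $j=0$. By (A.4), for each remaining $\beta\in O$, the form $\lambda_j$ vanishes on all tuples of real exponentials. Their linear span is dense in $C^\infty(\mathbb R)$, since its closure contains the polynomials. Thus $\lambda(F,\beta)=0$ for every $F$ and almost every $\beta\in O$. The ball around $\beta_0$ was arbitrary, so the sequence is not informative at any $(F,\beta_0)$.

*Step 5: the lower bound in (ii).* Now suppose only that $e<r$. For $F(c)=a_0+a_1\exp(\varepsilon c)$, multilinearity writes $\lambda(F,\beta)$ as a combination of the values in (A.5) with $t\in\{0,\varepsilon\}^j$ and $j\le e$. By Lemma 1(ii), these all vanish for almost every $\beta\in O$.

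The affine link $a_0+a_1c$ is the limit in $C^\infty(\mathbb R)$ of $a_0+a_1(\exp(\varepsilon c)-1)/\varepsilon$ along a sequence $\varepsilon\to0$. By (A.4), its scale also vanishes for almost every $\beta\in O$. In neither case is the sequence informative at $(F,\beta_0)$. ∎
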